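# Measuring Residual Shift in High-dimensional Quantile Regression: Minimax Rates and the Limits of Source Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantile regression, the value of a source study depends on its average residual density at the quantile of interest. We determine how accurately this density can be learned in high dimensions, under simultaneous parameter, covariate and residual shift. Our upper and lower bounds match up to constants for every order of smoothness. For a single study with twice differentiable residual densities, the minimax rate is $n^{-2/5}+(s\log p/n)^{7/10}$. It is attained in polynomial time by a debiasing step that needs neither a sparse inverse Hessian nor a model for the heteroscedasticity. We also find the smallest density that can be distinguished from zero. One consequence is that a recently proposed transferable set cannot be detected by any method once the source is sufficiently large. The debiasing step also gives pooled inference for a common coefficient.

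*Keywords:* Knowledge transfer; Quantile regression; Residual shift; Minimax rate; Detection boundary.

## 1 Introduction

Transfer learning works only if helpful sources can be told apart from harmful ones. In high-dimensional regression, this was first treated as a question about coefficients (Li, Cai and Li, 2022). Bai, Zhang, Yang and Zhu (2024) showed that in quantile regression (QR), a source with exactly the right coefficient can still do harm. This happens when its residuals put little mass near the quantile of interest.

Sources are screened one at a time, so consider a target sample of size $n_0$ and an independent source sample of size $n$. Each is i.i.d., and
$$
y^{(0)}=(x^{(0)})^\top\beta+\epsilon^{(0)},\qquad y=x^\top w+\epsilon,\qquad \|\beta\|_0\le s,\quad \|w-\beta\|_1\le h. \tag{1}
$$
The covariates lie in $\mathbb R^p$, and both residuals have conditional $\tau$-quantile zero. Let $f(\cdot|x)$ and $F(\cdot|x)$ be the conditional density and distribution function of $\epsilon$. The *$\tau$-th density* of the source is
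$$\theta=\mathbb E f(0|x),$$
and $\theta_0$ is the same quantity for the target.

**The role of the $\tau$-th density.** The studies may differ in their coefficients (parameter shift), covariate laws (covariate shift) and conditional residual laws (residual shift). Bai et al. call a source transferable when its contrast $w-\beta$ is small and $n_0\theta_0/(n\theta)\le h_2$ for a given level $h_2$. Applying this rule requires a density to be measured along a hyperplane that is itself unknown. We therefore ask:

> *How accurately can the $\tau$-th density be measured in high dimensions, and when can an informative source be distinguished from an uninformative one?*

In fixed dimension, estimating the density at a quantile is classical (Hall and Sheather, 1988; Powell, 1991; Kato, 2012). In high dimensions, Bai et al. use a kernel estimator with bandwidth $b$, whose error bound contains the term $b^{-1}s\sqrt{\log p/n_0}$. Belloni, Chernozhukov and Kato (2019) and Giessing and Wang (2023) use difference quotients, which require approximately sparse linear models at neighbouring quantile levels. Xing, Wang and Xu (2026) estimate source densities when the residuals are independent of the covariates. All of these results are upper bounds. For the analogous problem in sparse mean regression, estimation of the noise level, the optimal rate is $n^{-1/2}+s\log p/n$ (see Verzelen and Gassiat, 2018). We know of no such characterization for QR.

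We make three contributions. First, we find the minimax rate for $\theta$ in terms of $(n_0,n,s,p,h)$ and the smoothness of the residual densities, with no logarithmic gap. Second, we find the exact order of the detection boundary for sources of low density. Third, we construct a debiasing direction from noisy Hessian–vector products without assuming that the inverse Hessian is sparse, and use it for pooled inference.

Section 2 treats estimation, Section 3 detection, and Section 4 inference. Section 5 discusses limitations, and Section 6 contains the proofs.

## 2 Estimating the $\tau$-th Density under Distribution Shift

Throughout, $p\ge3$ and $s\ge1$. We allow $n_0=0$, meaning that there is no target sample. The letters $c,C$ denote positive constants that may change between occurrences. They, and the constants in $\lesssim$ and $\asymp$, never depend on $(n_0,n,s,p,h)$. By $\ell_1$-QR on $N$ observations we mean minimization of the average check loss plus an $\ell_1$-penalty of level $C\sqrt{\log p/N}$, with $C$ large. The smoothness index $\gamma$ and the bound $M$ are those of Conditions 1–3 below.

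Put $\lambda=\sqrt{\log p/n}$, and define
$$
r_1=\sqrt{\frac{s\log p}{n_0+n}},\quad q_1=s,\qquad r_2=h\wedge\sqrt{h\lambda},\quad q_2=1\vee\frac h\lambda,\qquad b_l=(1\wedge q_l\lambda^2)^{\frac1{2\gamma+1}}.
$$
Here $r_1$ and $r_2$ are the errors incurred in estimating $\beta$ and the contrast. The numbers $q_1,q_2$ are the corresponding effective sparsities, and $b_1,b_2$ are bandwidths. For $l=1,2$, let
$$
|a|_l=\sup\{a^\top v:\|v\|_2\le1,\ \|v\|_1\le\sqrt{q_l}\},
$$
so that $|a|_l\le\|a\|_2\wedge\sqrt{q_l}\,\|a\|_\infty$. We call $l$ *active* if $q_l\lambda^2\le1$.

### 2.1 Methodology

**The plug-in bias.** Let $\tilde w$ be a pilot estimator, and put $v=\tilde w-w$ and $\tilde\epsilon=y-x^\top\tilde w$. A kernel estimator applied to new residuals $\tilde\epsilon$ estimates $\Psi(\tilde w)$, where
$$\Psi(w')=\mathbb E f(x^\top(w'-w)\,|\,x).$$
Hold the pilot fixed, and define
$$
a=\mathbb E[f'(x^\top v|x)x],\qquad G=\mathbb E[f(x^\top v|x)xx^\top],\qquad S=\mathbb E[(\mathbb I\{\tilde\epsilon\le0\}-\tau)x].
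$$
For smooth densities, $\Psi(\tilde w)-\theta\approx a^\top v$ and $S\approx Gv$. Subtracting $m^\top S$ therefore removes the first-order bias if $Gm\approx a$. This is the usual debiasing principle (Zhang and Zhang, 2014).

**Solving $Gm\approx a$ without sparsity.** The vector $G^{-1}a$ may be dense and impossible to estimate. In linear regression, Javanmard and Montanari (2014) avoid this difficulty by working with the observed Gram matrix. In QR that matrix has unknown density weights.

We instead use the series $G^{-1}a=\eta\sum_{j\ge0}(I-\eta G)^ja$, with a fresh batch of data for each multiplication. Such series are used in stochastic optimization (Agarwal, Bullins and Hazan, 2017). Our modification is to replace each new term by the *shortest* vector compatible with the data. The terms then contract in $\ell_2$ even when $p\gg n$. Moreover, the errors enter $Gm-a$ additively and are never multiplied by a matrix.

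Fix a $C^1$ kernel $W$ supported on $[-1,1]$, with $\int W=1$ and $\int t^jW(t)\,dt=0$ for integers $1\le j<\gamma$. Write $W_b(t)=W(t/b)/b$. Set
$$\eta=\frac1{2M^2},\qquad \varrho=1-\frac1{4M^4},\qquad J=\Big\lceil\frac{\log n}{\log(1/\varrho)}\Big\rceil,\qquad b_0=n^{-\frac1{2\gamma+1}}.$$

**Algorithm 1.** Split the source sample into a pilot half, batches $I_0,\dots,I_J$ with $|I_j|=\lfloor n/(8(j+1)^2)\rfloor$, and a remainder $I$. Then $|I|\ge n/4$. Let $C_0$ be a large constant.

1. If $n\ge n_0$, let $\tilde w$ be $\ell_1$-QR on the pilot half. Otherwise, let $\tilde\beta$ be $\ell_1$-QR on the target, and let $\tilde w$ minimize the check loss on the pilot half over $\{w':\|w'-\tilde\beta\|_1\le h\}$. If $\gamma\le1$, set $m=0$ and go to Step 4.
2. Compute $\hat a_l=-|I_0|^{-1}\sum_{i\in I_0}W_{b_l}'(\tilde\epsilon_i)x_i$. Let $u_0$ minimize $\|u\|_2$ subject to $|u-\hat a_l|_l\le C_0b_l^{\gamma-1}$ for each active $l$.
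3. For $j=1,\dots,J$, compute $\hat G_{jl}=|I_j|^{-1}\sum_{i\in I_j}W_{b_l}(\tilde\epsilon_i)x_ix_i^\top$. Let $u_j$ minimize $\|u\|_2$ subject to
$$|u-u_{j-1}+\eta\hat G_{jl}u_{j-1}|_l\le C_0j^3b_l^\gamma\|u_{j-1}\|_2\quad\text{for each active }l.$$
Set $m=\eta\sum_{j=0}^{J-1}u_j$.
4. Output the following average, truncated to $[0,M]$:
$$\hat\theta=\frac1{|I|}\sum_{i\in I}\big[W_{b_0}(\tilde\epsilon_i)-(\mathbb I\{\tilde\epsilon_i\le0\}-\tau)\,x_i^\top m\big].$$

An infeasible program or an empty average returns zero. Every optimization is a linear or second-order cone program.

### 2.2 Theory on Estimation Error

We state the conditions for the source and impose the same ones on the target. Fix $\gamma>0$ and $M\ge1$.

**Condition 1.** The matrix $H=\mathbb E[f(0|x)xx^\top]$ has its eigenvalues in $[\theta/M,M\theta]$.

**Condition 2.** $\|u^\top x\|_{\psi_2}\le M\|u\|_2$ for all $u\in\mathbb R^p$.

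**Condition 3.** For every $x$, the density $f(\cdot|x)$ and its derivatives up to order $k=\lceil\gamma\rceil-1$ are bounded by $M$. The $k$-th derivative is $(\gamma-k)$-Hölder with constant $M$.

For $\gamma=1$ these are essentially Conditions 1–3 of Bai et al., who bound the derivative only near zero. No smoothness in $x$ is required, and $f(0|x)$ need not be bounded below.

Let $\mathcal P$ be the class of models (1) that satisfy these conditions and have $\theta_0\ge1/M$. Let $\mathcal P_+$ be the subclass with $\theta\ge1/M$. Smaller values of $\theta$ are treated in Section 3. Define
$$
\psi=n^{-\frac{\gamma}{2\gamma+1}}+\begin{cases}r_1^\gamma+r_2^\gamma,&0<\gamma\le1,\\[2pt] r_1b_1^{\gamma-1}+r_2b_2^{\gamma-1},&\gamma>1.\end{cases}
$$

**Theorem 1.** For every $\alpha>0$, there are tuning constants and $c,C>0$ such that, if $r_1+r_2\le c$,
$$\sup_{\mathcal P_+}\mathbb P(|\hat\theta-\theta|>C\psi)\le\alpha.$$

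The three shifts affect this bound differently.

- **Parameter shift.** The target helps through $r_1$, and the contrast limits that help through $r_2$. A source with $n\ll s\log p$ can still be assessed consistently, provided $n\to\infty$ and $r_1+r_2\to0$.
- **Residual shift.** For $\gamma>1$, the terms $r_lb_l^{\gamma-1}$ come from heteroscedasticity. If $\epsilon$ is independent of $x$ and $\mathbb Ex=0$, Taylor's formula gives the smaller plug-in bias $O((r_1+r_2)^{\gamma\wedge2})$.
- **Covariate shift.** No relation between the two covariate laws is needed.

Every term of $\psi$ is necessary.

**Theorem 2.** Fix $\nu<1/2$, and let $M$ and $p$ exceed sufficiently large constants. If $q_1\vee q_2\le p^\nu$ and $r_1+r_2\le1$, then
$$\inf_{\bar\theta}\sup_{\mathcal P_+}\mathbb P(|\bar\theta-\theta|\ge c\psi)\ge\frac14,$$
where the infimum is over all estimators based on both samples.

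Taking $n_0=h=0$ gives the answer for ordinary high-dimensional QR.

**Corollary 1.** In the setting of Theorem 2, consider a single study with $s\le p^\nu$ and $s\log p\le cn$. The minimax rate for its $\tau$-th density is
$$
n^{-\frac\gamma{2\gamma+1}}+\Big(\frac{s\log p}n\Big)^{\kappa_\gamma},\qquad
\kappa_\gamma=\begin{cases}\gamma/2,&\gamma\le1,\\ (4\gamma-1)/(4\gamma+2),&\gamma\ge1.\end{cases}
$$

**Remark 1.** For $\gamma\ge1$, the classical rate survives exactly when $s\log p\lesssim n^{(2\gamma-1)/(4\gamma-1)}$. This threshold is $n^{1/3}$ for Lipschitz densities and $n^{3/7}$ for $\gamma=2$. As $\gamma\to\infty$, the exponents approach those of the mean-regression rate $n^{-1/2}+s\log p/n$.

## 3 Transferable Set Detection

Screening needs $\theta$ only up to a constant factor, but it must work when $\theta$ is close to zero. The source then carries almost no local information about its own coefficient, and a fitted hyperplane may pass through a region of misleadingly high density.

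In this section $0<\gamma\le2$. Define
$$
\rho_0=n^{-\frac1{\gamma+1}},\qquad
\rho_1=\Big(\frac{s\log p}{n_0}\Big)^{\frac12}\wedge\Big(\frac{s\log p}n\Big)^{\frac1{2\gamma+2}},\qquad
\rho_2=h\wedge\Big(\frac{h^2\log p}n\Big)^{\frac1{2\gamma+4}},
$$
and put $\rho=\rho_0\vee\rho_1\vee\rho_2$. The detection boundary will be $t_*=\rho^\gamma$.

The following procedure fits a hyperplane by pairwise sign comparisons, in the manner of minimum distance estimation (Devroye and Lugosi, 2001).

**Algorithm 2.**

1. Let $q=\lfloor h^2/\rho_2^2\rfloor$ if $\rho_2<h$, and $q=0$ otherwise. If $\rho_1=\sqrt{s\log p/n_0}$, let $\mathcal B=\{w':\|w'-\tilde\beta\|_0\le q\}$, where $\tilde\beta$ is $\ell_1$-QR on the target. Otherwise let $\mathcal B=\{w':\|w'\|_0\le s+q\}$.
2. Let $T(w',w'')$ be the average of $\operatorname{sgn}(x_i^\top(w'-w''))(\mathbb I\{y_i\le x_i^\top w'\}-\tau)$ over the first half of the source sample. Choose $\hat w\in\arg\min_{w'\in\mathcal B}\max_{w''\in\mathcal B}T(w',w'')$.
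3. Let $\check\theta$ be the average of $(2\rho)^{-1}\mathbb I\{|y_i-x_i^\top\hat w|\le\rho\}$ over the second half, truncated at $M$.

**Theorem 3.** Let $0<\gamma\le2$.

(a) For every $\alpha,\varepsilon>0$, there are a penalty constant and $C>0$ such that
$$\sup_{\mathcal P}\mathbb P\big(|\check\theta-\theta|>\varepsilon\theta+Ct_*\big)\le\alpha.$$

(b) Fix $\nu<1/2$, and let $M$ and $p$ exceed sufficiently large constants. Suppose that $\rho\le1$ and $s\vee q\le p^\nu$. There is $c>0$ such that, for every $t_0>0$, every test of $\theta\le t_0$ against $\theta\ge ct_*$ over $\mathcal P$ has maximal error probabilities that sum to at least $1/2$.

Thus densities well above $t_*$ can be measured with small relative error, while densities of size $ct_*$ cannot be distinguished from arbitrarily small ones. For the transferable set of Bai et al., this places an *upper* limit on the size of a source that can be screened.

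**Corollary 2.** Let $\gamma=1$, $h=0$, $n\ge n_0$ and $s\log p=o(n_0)$, under the assumptions of Theorem 3(b). Fix $h_2>0$ and $\Gamma>1$. Consider deciding whether $n_0\theta_0/(n\theta)$ is at most $h_2/\Gamma$ or at least $\Gamma h_2$, and let
$$n_*=n_0^{3/2}/\sqrt{s\log p}.$$
If $n/n_*\to0$, the decision can be made with arbitrarily small error probability. If $n/n_*\to\infty$, the two maximal error probabilities of every rule eventually sum to at least $1/2$, however large $\Gamma$ is.

**Remark 2.** The cut-off for $\theta$ is of order $n_0/n$, and it falls faster with $n$ than $t_*$ does. This is consistent with the detection theorem of Bai et al., whose gap condition excludes the hard cases. With the cut-off $n\theta^2=n_0\theta_0^2$, which compares asymptotic variances, the same calculation gives $n_*=n_0^2/(s\log p)$.

## 4 Statistical Inference with Knowledge Transfer

Step 3 of Algorithm 1 also applies to a regression coefficient. Consider $K+1$ independent studies of size $n$. Each satisfies Conditions 1–3 with $\gamma\ge1$ and has $\tau$-th density at least $1/M$. Their coefficients are $s$-sparse and share the first coordinate $\beta_1$. They are otherwise unrelated.

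Treat each study as a single study, with $n_0=h=0$. Compute its pilot $\tilde w^{(k)}$, and run Step 3 from $u_0=e_1$ to obtain $m^{(k)}$. For the $N'=(K+1)|I|$ remaining observations, put
$$\xi_{ki}=(\mathbb I\{\tilde\epsilon_i^{(k)}\le0\}-\tau)(x_i^{(k)})^\top m^{(k)},$$
and define
$$
\hat\beta_1=\frac1{K+1}\sum_k\tilde w_1^{(k)}-\frac1{N'}\sum_{k,i}\xi_{ki},\qquad \hat\sigma^2=\frac1{N'}\sum_{k,i}\xi_{ki}^2.
$$

**Theorem 4.** Let the tuning constants be sufficiently large. If $p\to\infty$, $K\le p$ and
$$\sqrt{(K+1)n}\,\Big(\frac{s\log p}n\Big)^{\frac{4\gamma+1}{4\gamma+2}}\to0,$$
then $\sqrt{N'}(\hat\beta_1-\beta_1)/\hat\sigma\rightsquigarrow\mathcal N(0,1)$.

**Remark 3.** For $\gamma=1$, this allows $K+1=o(n^{2/3}(s\log p)^{-5/3})$. The sufficient condition given by Bai et al. requires $K+1=o(n^{1/3}(s\log p)^{-2})$. Their result also assumes sparse density-weighted projections and sparse models at neighbouring quantile levels, and neither is needed here. In return, they obtain a density-weighted variance, which our estimator does not attain in general.

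## 5 Discussion

Theorems 1–3 determine how well a source's residual density can be measured from that source and the target. The lower bounds concern the sparse regime, in which the effective sparsities are at most $p^\nu$ with $\nu<1/2$. Denser problems may have different rates.

Our procedures use $\gamma,M,s$ and $h$, and we have not studied adaptation to them. Algorithm 2 involves a combinatorial search unless $\mathcal B$ is a single point. We do not know whether the whole detection boundary can be attained in polynomial time.

Finally, Corollary 2 concerns recovery of the transferable set. It does not rule out estimators that benefit from a source without deciding whether the source belongs to that set.

## 6 Supplementary Materials

Sections 6.1–6.3 prove Theorems 1 and 4. Sections 6.4 and 6.5 prove the lower bounds, and Section 6.6 completes the results on detection.

Below, $A\ge2$ is an arbitrary fixed number, on which the tuning constants may depend. We use repeatedly that $\mathbb E|x^\top v|^k\lesssim\|v\|_2^k$ for fixed $k$. The definitions also give, when $r_l\le1$,
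$$
r_l\le 1\wedge\sqrt{q_l}\,\lambda=b_l^{\gamma+1/2},\qquad \sqrt{q_2}\,r_2=h. \tag{2}
$$

### 6.1 The Pilot Estimator

The next lemma is a variant of standard bounds for $\ell_1$-QR (Belloni and Chernozhukov, 2011).

**Lemma 1.** On $\mathcal P_+$, suppose that $r_1+r_2\le c$. With probability at least $1-2p^{-A}$, we can write $\tilde w-w=v^{(1)}+v^{(2)}$, where
$$\|v^{(l)}\|_2\lesssim r_l,\qquad \|v^{(l)}\|_1\lesssim\sqrt{q_l}\,r_l.$$

*Proof.* Let $\hat R(v)$ be the average check loss on the pilot half at $w+v$, minus its value at $w$. Its expectation is
$$R(v)=\mathbb E\int_0^{x^\top v}(F(t|x)-\tau)\,dt=\tfrac12v^\top Hv+O(\|v\|_2^{2+(\gamma\wedge1)}).$$
By convexity and the bound on $f$,
$$c(\|v\|_2^2\wedge\|v\|_2)\le R(v)\le C\|v\|_2^2. \tag{3}$$

The check loss is 1-Lipschitz. Apply symmetrization and contraction for exponential moments (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), followed by Condition 2. For fixed $v_0$ and $t$, with probability at least $1-p^{-A}$,
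$$\sup_{\|d\|_1\le t}\big|(\hat R-R)(v_0+d)-(\hat R-R)(v_0)\big|\le C_1t\lambda. \tag{4}$$

*Case $n\ge n_0$.* Take the penalty $\lambda'=4C_1\lambda$. Apply (4) with $v_0=0$ and $t=C_2(s\lambda+h)$, where $C_2\ge4$.

Suppose that $\|\tilde w-w\|_1\ge t$. By convexity, there is $v$ with $\|v\|_1=t$ such that the penalized loss at $w+v$ is at most that at $w$. Since $\|w+v\|_1-\|w\|_1\ge t-2\sqrt s\|v\|_2-2h$, we obtain
$$R(v)+\lambda't/4\le2\lambda'\sqrt s\|v\|_2.$$
Because $\sqrt s\lambda$ is small, (3) gives $\|v\|_2\lesssim\sqrt s\lambda$. Hence $t\le Cs\lambda$, with $C$ independent of $C_2$. This is a contradiction for large $C_2$.

Therefore $v=\tilde w-w$ satisfies $\|v\|_1\le t$ and $R(v)\le5\lambda't/4$. By (3),
$$\|v\|_1\lesssim s\lambda+h,\qquad \|v\|_2^2\lesssim s\lambda^2+h\lambda. \tag{5}$$
Take $v^{(1)}=v$ if $s\lambda\ge h$, and $v^{(2)}=v$ otherwise. The other component is zero.

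*Case $n<n_0$.* Applied to the target with $h=0$, (5) gives the required bounds for $v^{(1)}=\tilde\beta-\beta$.

The point $w+v^{(1)}$ is feasible in Step 1. Hence $v^{(2)}=\tilde w-w-v^{(1)}$ has $\|v^{(2)}\|_1\le2h$, and (4) gives
$$R(\tilde w-w)\le R(v^{(1)})+2C_1h\lambda.$$
It follows that $\|v^{(2)}\|_2\lesssim r_1+r_2$. This uses the $\ell_1$-bound when $h\le\lambda$, and (3) otherwise.

If $r_1\le r_2$, the proof is complete. If $r_1>r_2$, then $h<\sqrt s\,r_1$, since otherwise $h\ge r_1$ and $h\lambda\ge r_1^2$. In that case we absorb $v^{(2)}$ into $v^{(1)}$. ∎

### 6.2 The Debiasing Direction

**Lemma 2.** Let $\gamma\ge1$, $\theta\ge1/M$ and $n\ge C$. Condition on a pilot with $\|v\|_2\le c$. Let $u_0$ be either a fixed vector or, when $\gamma>1$, the output of Step 2. With probability at least $1-p^{-A}$, for $l=1,2$,
$$\|m\|_2\lesssim\|u_0\|_2,\qquad |Gm-u_0|_l\lesssim b_l^\gamma\|u_0\|_2.$$
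If $u_0$ comes from Step 2, then on the same event $\|u_0\|_2\lesssim1$ and $|u_0-a|_l\lesssim b_l^{\gamma-1}$.

*Proof.* We have $\|G-H\|_{\rm op}\lesssim\|v\|_2$. Thus the eigenvalues of $G$ lie in $[1/(2M^2),2M^2]$, and $B=I-\eta G$ satisfies $\|B\|_{\rm op}\le\varrho$.

*Bias.* The moment conditions on $W$ give, uniformly in $x$,
$$\mathbb E[W_b(\tilde\epsilon)|x]=f(x^\top v|x)+O(b^\gamma). \tag{6}$$
For $\gamma>1$, integration by parts also gives
$$-\mathbb E[W_b'(\tilde\epsilon)|x]=f'(x^\top v|x)+O(b^{\gamma-1}).$$
Hence $\|\mathbb E\hat G_{jl}-G\|_{\rm op}\lesssim b_l^\gamma$ and $\|\mathbb E\hat a_l-a\|_2\lesssim b_l^{\gamma-1}$.

*Fluctuations.* We have $\mathbb P(|\tilde\epsilon|\le b\,|\,x)\le2Mb$. So, for unit vectors $u,u'$ and integers $k\ge2$,
$$
\mathbb E|W_b(\tilde\epsilon)\,x^\top u\,x^\top u'|^k\le k!\,b\,(C/b)^k,\qquad
\mathbb E|W_b'(\tilde\epsilon)\,x^\top u|^k\le k!\,b\,(C/b^2)^k.
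$$
The vector $u_{j-1}$ is independent of batch $I_j$. Apply Bernstein's inequality to each coordinate in batch $j$, with exponent $(j+1)(A+3)\log p$. For active $l$ we have $\lambda^2\le b_l$, and $|I_j|\gtrsim n/(j+1)^2$. Therefore
$$
\|\hat a_l-\mathbb E\hat a_l\|_\infty\lesssim\lambda b_l^{-3/2},\qquad
\|(\hat G_{jl}-\mathbb E\hat G_{jl})u_{j-1}\|_\infty\lesssim j^3\lambda b_l^{-1/2}\|u_{j-1}\|_2.
$$
The total failure probability is at most $\sum_{j\ge0}4p^{1-(j+1)(A+3)}\le p^{-A}$.

*Contraction.* For active $l$, $\sqrt{q_l}\lambda=b_l^{\gamma+1/2}$. So, if $C_0$ is large, $a$ is feasible in Step 2, and $Bu_{j-1}$ is feasible at iteration $j$ of Step 3. Minimality of the norm gives
$$\|u_0\|_2\le\|a\|_2\lesssim1\ \text{ (for Step 2)},\qquad \|u_j\|_2\le\|Bu_{j-1}\|_2\le\varrho^j\|u_0\|_2.$$
This bounds $\|m\|_2$. Comparing two feasible points gives, for active $l$,
$$|u_0-a|_l\le2C_0b_l^{\gamma-1}\ \text{ (for Step 2)},\qquad |u_j-Bu_{j-1}|_l\le2C_0j^3\varrho^{j-1}b_l^\gamma\|u_0\|_2.$$

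*Telescoping.* Since $\eta G=I-B$,
$$Gm-u_0=-u_J+\sum_{j=1}^J(u_j-Bu_{j-1}).$$
Now $\sum_jj^3\varrho^{j-1}<\infty$ and $\varrho^J\le1/n\le b_l^\gamma$, which proves the claim for active $l$. For inactive $l$ we have $b_l=1$, and the claims follow from $|\cdot|_l\le\|\cdot\|_2$. ∎

### 6.3 Proofs of Theorems 1 and 4

*Proof of Theorem 1.* For bounded $n$, the claim follows from truncation. Otherwise, choose $A$ with $3p^{-A}\le\alpha/2$ for all $p\ge3$. Work on the events of Lemma 1 and, if $\gamma>1$, Lemma 2.

Condition on all observations outside $I$. Formula (6) holds for every $\gamma>0$. So the average in Step 4 has mean $\Psi(\tilde w)-m^\top S+O(b_0^\gamma)$, and its variance is $O(1/(nb_0))=O(b_0^{2\gamma})$. By Chebyshev's inequality, it remains to bound $\Psi(\tilde w)-m^\top S-\theta$.

If $\gamma\le1$, then $m=0$ and
$$|\Psi(\tilde w)-\theta|\le M\,\mathbb E|x^\top v|^\gamma\lesssim r_1^\gamma+r_2^\gamma.$$

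If $\gamma>1$, Taylor expansion at $x^\top v$ gives
$$\Psi(\tilde w)-\theta=a^\top v+O(\|v\|_2^{\gamma\wedge2}),\qquad \|S-Gv\|_2\lesssim\|v\|_2^2. \tag{7}$$
Lemmas 1 and 2 now yield
$$
|\Psi(\tilde w)-m^\top S-\theta|\lesssim\sum_{l=1}^2\big(r_l|a-Gm|_l+r_l^{\gamma\wedge2}\big)\lesssim\sum_{l=1}^2r_lb_l^{\gamma-1}.
$$
The last step uses (2). ∎

*Proof of Theorem 4.* Take $A=2$. The conclusions of Lemmas 1 and 2 hold in all studies with probability $1-O((K+1)/p^2)$. Condition on the pilots and the vectors $m^{(k)}$.

The second bound in (7) also holds for $\gamma=1$. So the bias in each study is
$$|v_1-m^\top S|\le|(e_1-Gm)^\top v|+C\|v\|_2^2\lesssim r_1b_1^\gamma=\Big(\frac{s\log p}n\Big)^{\frac{4\gamma+1}{4\gamma+2}}.$$
By assumption, this is $o(1/\sqrt{N'})$.

Next, $|1-(Gm)_1|\le|e_1-Gm|_1\to0$, so $\|m\|_2\asymp1$. Since $\mathbb Exx^\top\succeq H/M$, the independent variables $\xi_{ki}$ have second moments bounded away from zero. Their means are $O(r_1)=o(1)$, and their fourth moments are bounded. Lyapunov's theorem, together with Chebyshev's inequality for $\hat\sigma^2$, completes the proof. ∎

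### 6.4 A Construction for the Lower Bounds

We hide a perturbation along a random sparse direction, as in Ingster, Tsybakov and Verzelen (2010) and Cai and Guo (2017). Here the perturbation must keep the conditional quantile exactly linear and leave the marginal law of $y$ unchanged.

**Lemma 3.** Under a null model, let $x\sim\mathcal N(0,I_p)$ be independent of $y$ in each study $k$, which has size $n_k$. For a unit vector $u$, let the alternative have likelihood ratio $L_k(u^\top x,y)$ per observation. Assume that $\mathbb EL_k(Z,y)=1$ for every $y$, where $Z\sim\mathcal N(0,1)$. Write $\chi_k=\mathbb E(L_k-1)^2$ under the null.

Let $u=d^{-1/2}\mathbf 1_U$, where $U$ is a uniformly random $d$-subset of $\{1,\dots,p\}$. Suppose that
$$d\le p^\nu,\qquad \Lambda:=\sum_kn_k\chi_k\le(\tfrac12-\nu)\,d\log p.$$
Then, for large $p$, the mixture of alternatives is within total variation distance $1/2$ of the null.

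*Proof.* The Hermite expansion of $L_k(\cdot,y)-1$ has no constant term. Therefore, when $u^\top u'\in[0,1]$,
$$\mathbb E[L_k(u^\top x,y)L_k(u'^\top x,y)]\le1+\chi_k\,u^\top u'.$$
So the second moment of the mixture likelihood ratio is at most $\mathbb E\exp(\Lambda|U\cap U'|/d)$, where $U'$ is an independent copy of $U$.

The hypergeometric moment generating function is at most the binomial one (Hoeffding, 1963). Thus the second moment is at most
$$\exp(d^2e^{\Lambda/d}/p)\le\exp(p^{\nu-1/2}).$$
For large $p$, the $\chi^2$-divergence is at most 1. ∎

**The perturbation.** Fix a smooth function $\omega$ supported on $\{2\le|y|\le3\}$, with $\int_{-\infty}^0\omega=1$ and $\int\omega=0$. Call a positive density $g$ *admissible* if:

- its $\tau$-quantile is zero, and its $\gamma$-Hölder norm is bounded by a fixed constant;
- it is even and at most 1 on $[-1,1]$;
- it is at least a fixed $c_0>0$ on $\{2\le|y|\le3\}$.

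The null model associated with $g$ has $x\sim\mathcal N(0,I_p)$ and $y\sim g$ independently. Its coefficient is zero, and its $\tau$-th density is $g(0)$.

Put $c_1=1\wedge c_0/(4\|\omega\|_\infty)$, and let $0<r\le c_1$. Let $\phi$ be an odd function supported on $[-1,1]$, with bounded $\gamma$-Hölder norm, $|\phi|\le g/2$ and $\int|\phi|\le c_1$.

In the alternative $(g,\phi,r)$, the covariate is standard normal conditioned on $|z|\le c_1/r$, where $z=u^\top x$. The response has conditional density
$$
g(y)+\operatorname{sgn}(z)\phi(y)-\kappa(z)\omega(y),\qquad
\kappa(z)=\int_0^{rz}g+\operatorname{sgn}(z)\int_{-1}^{rz}\phi. \tag{8}
$$
Since $|\kappa|\le2c_1$, this is a positive density. Its integral over $(-\infty,rz]$ equals $\tau$, so the coefficient is exactly $ru$. Writing $\mathbb E_r$ for expectation over the truncated variable $z$, the $\tau$-th density is
$$\theta'=\mathbb E_r[g(rz)+\phi(r|z|)]. \tag{9}$$

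Conditions 2 and 3 hold for large $M$. The matrix $H$ has eigenvalue $\theta'$ on $u^\perp$, and eigenvalue $\mathbb E_r[z^2(g(rz)+\phi(r|z|))]$ in direction $u$. Condition 1 holds whenever these two numbers are comparable.

The function $\kappa$ is odd, so (8) averages over $z$ to $g(y)$. Hence $\mathbb EL(Z,y)=1$, as Lemma 3 requires. The truncation removes probability at most $2e^{-c_1^2/(2r^2)}\lesssim r^6$. Also $(\int|\phi|)^2\le\int\phi^2/g$. Squaring the likelihood ratio therefore gives
$$\chi\lesssim r^6+\mathbb E_r\Big(\int_0^{rz}g\Big)^2+\int\frac{\phi^2}g. \tag{10}$$

### 6.5 Proofs of Theorems 2 and 3(b)

Fix a smooth admissible density $g_0$ equal to a small constant $c_2$ on $[-1,1]$. The alternative $(g_0,0,r)$ has $\tau$-th density $c_2$ and $\chi\lesssim r^2$. The target always has null density $g_0$, and we treat its alternative in one of two ways.

- *Common coefficient.* Take $d=s$, and give the target the alternative $(g_0,0,r)$. Then $\beta=w=ru$.
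- *Contrast.* Leave the target at its null model. Then $\beta=0$ and $\|w-\beta\|_1=r\sqrt d$.

Also fix a smooth even function $\zeta$ supported on $[-1,1]$, with $\int\zeta=0$ and $\zeta\le\zeta(0)=1$.

*Proof of Theorem 2.* It suffices to treat each term of $\psi$ separately. For each term, we give a null and a mixture within total variation distance $1/2$, whose values of $\theta$ differ by a constant multiple of that term. Le Cam's inequality then gives the probability $1/4$. In all these models $f(0|x)\asymp1$, so they belong to $\mathcal P_+$. Let $\delta>0$ be a sufficiently small constant.

*The first term.* Compare the null models with source densities $g_0$ and $g_0+b^\gamma\zeta(\cdot/b)$, where $b=\delta n^{-1/(2\gamma+1)}$. Their $\tau$-th densities differ by $b^\gamma$. The $\chi^2$-divergence per observation is $O(b^{2\gamma+1})=O(\delta/n)$.

*The remaining terms.* For $l=1$, use a common coefficient. For $l=2$ and $h>0$, use a contrast with $d=\lfloor q_2\rfloor$. Set $r=\delta r_l/2$. By (2), the constraint on the contrast holds.

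If $\gamma\le1$, take $g=g_0+r^\gamma\zeta(\cdot/r)$ and $\phi=0$ for the source. By (9) and (10),
$$g(0)-\theta'=r^\gamma(1-\mathbb E_r\zeta(z))\gtrsim r^\gamma,\qquad \chi\lesssim r^2.$$

If $\gamma>1$, fix a smooth odd function $\varphi$ supported on $[-1,1]$. Choose it nonnegative on $[0,1]$, with $\varphi(t)=t$ on $[0,1/2]$. Take $g=g_0$ and $\phi=b^\gamma\varphi(\cdot/b)$, where $b=\delta b_l$. By (2), $b\ge2r$. Hence
$$
\theta'-g(0)=b^\gamma\,\mathbb E_r\varphi(r|z|/b)\ge rb^{\gamma-1}\,\mathbb E_r\big[|z|\,\mathbb I\{|z|\le1\}\big]\gtrsim rb^{\gamma-1},
$$
while $\chi\lesssim r^2+b^{2\gamma+1}$.

We have $(n_0+n)r_1^2=q_1\log p$, $nr_2^2\le q_2\log p$ and $nb_l^{2\gamma+1}\le q_l\log p$. So in both cases $\Lambda\le C\delta^2d\log p$, and Lemma 3 applies. ∎

*Proof of Theorem 3(b).* For $0<\sigma\le1$, choose an admissible density with
$$g(y)=c_2(y^2+\sigma^2)^{\gamma/2},\qquad |y|\le1.$$
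For $\gamma\le2$, its Hölder norm can be bounded uniformly in $\sigma$. Given $r$ below, take $\sigma\le r$ so small that $g(0)\le t_0$. The null source has density $g$. It suffices to build, for each $j\in\{0,1,2\}$ with $\rho_j>0$, an indistinguishable alternative with $\theta'\gtrsim r^\gamma$, where $r=\delta\rho_j$.

For $j=0$, add $r^\gamma\zeta(\cdot/r)^2$ to $g$. Remove half of the added mass from each of $[-3,-2]$ and $[2,3]$, using multiples of a fixed smooth bump. The quantile stays at zero, and $\theta'\ge r^\gamma$. The total variation distance between the samples is $O(nr^{1+\gamma})=O(\delta)$.

For $j=1,2$, use the alternative $(g,0,r)$. We have
$$c_2r^\gamma|z|^\gamma\le g(rz)\le c_2r^\gamma(1+z^2)^{\gamma/2}.$$
So $\theta'\asymp r^\gamma$, Condition 1 holds, and (10) gives $\chi\lesssim r^{2+2\gamma}$.

For $j=1$, use a common coefficient. Then
$$\Lambda\lesssim n_0r^2+nr^{2+2\gamma}\lesssim\delta^2s\log p.$$
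For $j=2$, use a contrast with $d=\lfloor h^2/\rho_2^2\rfloor=q\vee1$. Then $r\sqrt d\le h$, and
$$\Lambda\lesssim\delta^2n\rho_2^{2+2\gamma}\le\delta^2\frac{h^2\log p}{\rho_2^2}\le2\delta^2d\log p.$$
Lemma 3 completes the proof. ∎

### 6.6 Proofs of Theorem 3(a) and Corollary 2

The first inequality below is familiar from density estimation near zero (Patschkowski and Rohde, 2016). The second replaces distance by probability mass. This is what lets us handle a source whose coefficient cannot be estimated.

**Lemma 4.** Let $f\ge0$ satisfy Condition 3 with $\gamma\le2$, and let $0<\varepsilon\le1$. For all $t,t'$,
$$|f(t')-f(t)|\le\varepsilon f(t)+C_\varepsilon|t'-t|^\gamma, \tag{11}$$
$$|f(t')-f(t)|\le\varepsilon f(t)+C_\varepsilon\Big|\int_t^{t'}f\Big|^{\frac\gamma{1+\gamma}}. \tag{12}$$

*Proof.* For $\gamma\le1$, (11) is immediate. Otherwise, put $u=t'-t$. Nonnegativity of $f(t\pm u/\varepsilon)$ and Taylor's formula give
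$$|f'(t)u|\le\varepsilon f(t)+M\varepsilon^{1-\gamma}|u|^\gamma.$$
A second use of Taylor's formula proves (11).

For (12), let $\Delta=|f(t')-f(t)|$ and $V=f(t)\vee f(t')$. We may assume that $\Delta>\varepsilon f(t)$, and then $\Delta\ge\varepsilon V/2$.

Apply (11) with $\varepsilon/8$ at the endpoint where $f=V$. It shows that $|f-V|\le\varepsilon V/4$ within distance $c_\varepsilon V^{1/\gamma}$ of that endpoint. The other endpoint must therefore be farther away. So
$$\Big|\int_t^{t'}f\Big|\ge\tfrac34c_\varepsilon V^{1+1/\gamma}\ge\tfrac34c_\varepsilon\Delta^{1+1/\gamma},$$
which gives (12). ∎

*Proof of Theorem 3(a).* If $\rho$ exceeds a small constant, the claim follows from truncation. Assume that it does not, and define
$$\mathcal E(w')=\mathbb E\big|F(x^\top(w'-w)|x)-\tau\big|.$$

*Approximation.* Keeping the $q$ largest entries of $w-\beta$ leaves an $\ell_2$-error of at most $h/\sqrt{q+1}\le\rho_2$. When $\tilde\beta$ is used, (5) applied to the target gives $\|\tilde\beta-\beta\|_2\lesssim\rho_1$ with probability at least $1-\alpha/3$. So $\mathcal B$ contains a point $w^\circ$ with $\|w^\circ-w\|_2\lesssim\rho$.

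By the Cauchy–Schwarz inequality and Condition 1,
$$\mathbb E[f(0|x)|x^\top v|]\le\sqrt{\theta\,v^\top Hv}\le\sqrt M\,\theta\|v\|_2.$$
Integrating (11) then gives $\mathcal E(w^\circ)\lesssim\theta\rho+\rho^{1+\gamma}$.

*Selection.* For all $w',w''$,
$$\mathcal E(w')-2\mathcal E(w'')\le\mathbb ET(w',w'')\le\mathcal E(w'). \tag{13}$$
The upper bound is immediate. For the lower bound, fix $x$, and let $D'$ and $D''$ be the values of $F-\tau$ at the two fitted points. Either $\operatorname{sgn}(x^\top(w'-w''))D'=|D'|$, or monotonicity of $F$ gives $|D''|\ge|D'|$. In both cases the product is at least $|D'|-2|D''|$.

Let $d\in\{q,s+q\}$ be the sparsity level that defines $\mathcal B$. The definitions give $d\log p/n\le2\rho^{2+2\gamma}$. If $d=0$, then $\mathcal B$ is a single point and $T=0$.

Otherwise, the summands of $T$ are fixed Boolean and linear combinations of indicators of halfspaces with at most $2d$ free nonzero coefficients. By Sauer's lemma and a union over supports, these classes have VC dimension $O(d\log p)$. The VC maximal inequality (Devroye and Lugosi, 2001) and Markov's inequality give
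$$\sup_{\mathcal B\times\mathcal B}|T-\mathbb ET|\lesssim\sqrt{d\log p/n}\lesssim\rho^{1+\gamma}$$
with probability at least $1-\alpha/3$. By (13) and the definition of $\hat w$,
$$\mathcal E(\hat w)\le3\mathcal E(w^\circ)+2\sup|T-\mathbb ET|\lesssim\theta\rho+\rho^{1+\gamma}.$$

Now apply (12), Jensen's inequality and Young's inequality, in that order:
$$
|\Psi(\hat w)-\theta|\le\varepsilon\theta+C_\varepsilon\mathcal E(\hat w)^{\frac\gamma{1+\gamma}}\le2\varepsilon\theta+C_\varepsilon'\rho^\gamma.
$$

*Counting.* Given $\hat w$, let $\mu$ be the mean of the average in Step 3. By (11),
$$|\mu-\Psi(\hat w)|\le\varepsilon\Psi(\hat w)+C_\varepsilon\rho^\gamma.$$
The variance is $O(\mu/(n\rho))=O(\mu\rho^\gamma)$, because $\rho\ge\rho_0$. With probability at least $1-\alpha/3$, the average is therefore within $\varepsilon\mu+C\rho^\gamma$ of $\mu$.

Combine these bounds, and replace $\varepsilon$ by a small constant multiple of itself. ∎

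*Proof of Corollary 2.* Theorem 1, applied to the target alone, estimates $\theta_0$ with vanishing relative error. The cut-off for $\theta$ is $t=n_0\theta_0/(h_2n)\asymp n_0/n$, while
$$t_*=\sqrt{s\log p/n_0}\wedge(s\log p/n)^{1/4}.$$
Hence
$$
\frac t{t_*}\asymp\frac{n_*}n\vee\Big(\frac{n_\dagger}n\Big)^{3/4},\qquad n_\dagger=n_0\Big(\frac{n_0}{s\log p}\Big)^{1/3}\le n_*.
$$
If $n/n_*\to0$, then $t/t_*\to\infty$, and Theorem 3(a) applies. If $n/n_*\to\infty$, then $t/t_*\to0$, and Theorem 3(b) applies. ∎
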